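# Double Local-to-Unity: A Short Proof by Averaging the Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the limit theory of Sarkar and Wells for autoregressions in which both the root and the persistence of log-volatility approach one. The least-squares estimator has a Gaussian limit in the nearly stationary regime and a Cauchy limit in the mildly explosive regime. The original proof computes the mean and variance of a volatility-weighted sum separately in each regime. We replace these computations by one summation by parts. It shows that volatility averages out against any slowly moving weights, however those weights depend on the volatility. Both regimes then follow from the same central limit lemma, and the only substantial outside result is the classical martingale central limit theorem. The argument also removes one of the two rate-separation conditions, needs no moments of the initial value, and allows leverage effects.

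## 1 Introduction

Financial prices are persistent, and so is the size of their fluctuations. Inference on an autoregressive root near one therefore requires knowing whether persistent volatility changes the distribution of the least-squares estimator.

Phillips and Magdalinos (2007) treated roots $\rho_n=1\pm c/k_n$, with $k_n\to\infty$ and $k_n=o(n)$, under i.i.d. errors. Below unity they obtained a Gaussian limit at rate $\sqrt{nk_n}$; see also Giraitis and Phillips (2006). Above unity they obtained a Cauchy limit at rate $k_n\rho_n^n$, extending the fixed-root theory of White (1958) and Anderson (1959). Conditional heteroskedasticity was studied on the stationary side by Andrews and Guggenberger (2012) and Magdalinos (2022), and on the explosive side by Arvanitis and Magdalinos (2018) and Magdalinos and Petrova (2024).

Sarkar and Wells (2025), hereafter SW, showed that both limits survive when log-volatility is itself an autoregression whose root tends to one. In that setting the squared errors, divided by their mean, are not uniformly integrable. Results that assume bounded higher moments of the standardized errors therefore do not apply. We know of no proof of the two theorems other than that of SW.

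### 1.1 Econometric Implications

The two limit laws underlie the confidence intervals of SW and their use for bubble analysis in Sarkar and Wells (2026). The proof below identifies why the volatility parameters disappear from these procedures: volatility averages out over a stretch of time in which the squared regressor hardly moves. Independence between the two processes plays no role. In particular, a price shock may be correlated with the next volatility shock, as in the leverage model of Harvey and Shephard (1996).

### 1.2 Our Contributions

The model is

$$
y_t=\rho_ny_{t-1}+u_t,\qquad u_t=\sigma_t\varepsilon_t,\qquad
\log\sigma_t^2=\phi_n\log\sigma_{t-1}^2+\eta_t, \tag{1}
$$

with $\sigma_0=1$ and $|\phi_n|<1$. The $\varepsilon_t$ are i.i.d. with mean zero, variance one and finite fourth moment. The $\eta_t$ are i.i.d. $\mathcal N(0,\alpha^2)$ with $\alpha>0$. Neither law depends on $n$. The estimator and the two volatility scales are

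$$
\widehat\rho_n=\frac{\sum_{t=1}^n y_{t-1}y_t}{\sum_{t=1}^n y_{t-1}^2},\qquad
m_n=\frac1n\sum_{t=1}^n\mathbb E\sigma_t^2,\qquad
\ell_n=\exp\Big\{\frac{\alpha^2}{2(1-\phi_n^2)}\Big\}.
$$

We prove every assertion of the two main limit theorems of SW, their Theorems 3.5 and 4.4, under weaker assumptions. The main step is the averaging bound in Lemma 3.2, which removes the volatility from the conditional variance in both regimes.

The principle that a rapidly fluctuating factor averages out against a slow one is classical. Econometric versions appear in Hansen (1992) and Wang (2026, Lemma 4.2). There the slow factor converges to a continuous process on the time scale of the whole sample, which a nearly stationary regressor does not do. We use a quantitative version that needs no such limit and tolerates diverging moments.

The discounted sum in its proof is a pathwise analogue of the resolvent device of Kipnis and Varadhan (1986) and Maxwell and Woodroofe (2000). Summation by parts is familiar in this area from Phillips and Solo (1992). Identity (3) below is standard, and the two geometric sums of Section 4 go back to Anderson (1959). Both are also used by Phillips and Magdalinos (2007) and by SW.

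Section 2 gives the assumptions and the plan of the proof. Sections 3 and 4 treat the two regimes, Section 5 compares the argument with the original, and Section 6 concludes. Complete proofs are in the Appendix.

### 1.3 Notations

Limits are taken as $n\to\infty$, and bounds are asserted for all large $n$. We usually drop the index $n$ from $\rho_n,\phi_n,k_n,\ell_n$. Unmarked sums run over $1\le t\le n$. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and use $\Rightarrow$ for convergence in distribution.

For nonnegative quantities,

$$
A\preceq B\quad\text{means}\quad A\le C\ell_n^{\,q}B
$$

for some constants $C,q$ that do not depend on $n$ or $t$. The symbols $O,o,O_p,o_p$ have their usual meaning and hide no power of $\ell_n$.

## 2 Deviations from unity and assumptions

Fix $c>0$.

**Assumptions.**

- **B1. Nearly stationary mean:** $\rho_n=1-c/k_n$, and $y_0=o_p(k_n^{1/2})$ is independent of $\{(\varepsilon_t,\eta_t):t\ge1\}$.
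- **B2. Mildly explosive mean:** $\rho_n=1+c/k_n$ and $y_0=o_p(k_n^{1/2})$.
- **B3. Rate separation:** $k_n=o(n)$, and $\ell_n^q=o(k_n)$ for every fixed $q>0$.
- **B4. Shocks:** each $\varepsilon_t$ is independent of $(\varepsilon_1,\dots,\varepsilon_{t-1},\eta_1,\dots,\eta_t)$.

Assumptions B3 and B4 are in force throughout. Since $\ell_n\ge1$, B3 implies $k_n\to\infty$. It also gives the rule that we use for all remainders:

$$
A_n\preceq k_n^{-\delta}\ \text{ for some }\delta>0\quad\text{implies}\quad A_n\to0. \tag{2}
$$

These assumptions follow from those of SW. They take the two shock sequences to be independent, which gives B4. In the nearly stationary case they assume $\mathbb Ey_0^4=o(k_n^2)$, which gives $y_0=o_p(k_n^{1/2})$. They write $\phi_n=1-d/\log r_n$ with $d>0$ and $r_n>1$, where either $r_n\to\infty$ or $\phi_n$ is a constant in $(-1,1)$. Their Assumption A3 is

$$
r_n^q=o(k_n)\quad\text{and}\quad k_nr_n^q=o(n)\qquad\text{for every }q>0.
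$$

By partial fractions,

$$
\ell_n=r_n^{\alpha^2/(4d)}\exp\Big\{\frac{\alpha^2}{4(1+\phi_n)}\Big\}.
$$

The last factor is bounded whenever $\phi_n$ stays away from $-1$, so B3 holds. Of the second condition in A3 we retain only $k_n=o(n)$.

We work with the rescaled variables

$$
x_t=\frac{y_t}{\sqrt\ell},\qquad e_t=\frac{u_t}{\sqrt\ell},\qquad v_t=\frac{\sigma_t^2}{\ell},
$$

so that $x_t=\rho x_{t-1}+e_t$. Let $\mathcal F_t$ be generated by $\varepsilon_1,\dots,\varepsilon_t,\eta_1,\dots,\eta_{t+1}$, together with $y_0$ under B1. Then $v_t$ is $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. Thus the $e_t$ are martingale differences with $\mathbb E[e_t^2\mid\mathcal F_{t-1}]=v_t$. Put

$$
S_n=\sum x_{t-1}e_t,\qquad D_n=\sum x_{t-1}^2,\qquad U_n=\sum e_t^2.
$$

We have $\widehat\rho_n-\rho_n=S_n/D_n$. Squaring the recursion and summing gives

$$
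(1-\rho^2)D_n=x_0^2-x_n^2+2\rho S_n+U_n. \tag{3}
$$

Each regime requires a central limit theorem for a sum $\sum h_te_t$. Below unity, $h_t$ is the normalized regressor. Above unity, it is a combination of two geometric sequences. In both cases $h_t^2$ moves slowly, so the conditional variance $\sum h_t^2v_t$ can be replaced by $\sum h_t^2$. The latter is evaluated by (3) in the first case and by a geometric series in the second.

## 3 Averaging in the nearly stationary regime

The three lemmas of this section do not involve $\rho_n$, and they serve Section 4 as well. The first records what we need about the volatility.

**Lemma 3.1.**

(a) *For $p\ge1$, $\|v_t\|_p\le\ell^{\,p-1}$. In particular, $\mathbb Ee_t^2=\mathbb Ev_t\le1$.*

(b) *Uniformly over real numbers $a_1,\dots,a_n$,*

$$
\Big\|\sum a_t(v_t-1)\Big\|_2^2\preceq\sum a_t^2.
$$

Part (b) concerns deterministic weights. To pass to random weights, call a triangular array of random variables $Y_1,\dots,Y_n$ **slow** if, with $Y_{n+1}=0$,

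$$
\sum\|Y_t\|_2\preceq1
\qquad\text{and}\qquad
\sum\|Y_t-Y_{t+1}\|_2\preceq k^{-1/2}. \tag{4}
$$

**Lemma 3.2 (Averaging).** *If $(Y_t)$ is slow, then*

$$
\mathbb E\Big|\sum v_tY_t-\sum Y_t\Big|\preceq k^{-1/4},
$$

*and hence the left side tends to zero.*

Nothing is assumed about the joint law of $(Y_t)$ and $(v_t)$. This is why we never have to analyze how the regressor depends on past volatility.

**Lemma 3.3.** *Suppose that $h_t$ is $\mathcal F_{t-1}$-measurable, that $(h_t^2)$ is slow, and that $\sum h_t^2\xrightarrow{p}s^2$ for a constant $s^2>0$. Then*

$$
\sum h_te_t\Rightarrow\mathcal N(0,s^2).
$$

Under B1, the regressor $x_t$ has size $\sqrt k$ and its increments have size one, up to powers of $\ell$. The weights $h_t=x_{t-1}/\sqrt{nk}$ therefore have slow squares, and we obtain Theorem 3.5 of SW.

**Theorem 3.4.** *In model (1) under B1, B3 and B4,*

(a) $\displaystyle \frac{1}{nk_nm_n}\sum_{t=1}^n y_{t-1}^2\xrightarrow{p}\frac1{2c}$,

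(b) $\displaystyle \frac{1}{\sqrt{nk_n}\,m_n}\sum_{t=1}^n y_{t-1}u_t\Rightarrow\mathcal N\Big(0,\frac1{2c}\Big)$,

(c) $\displaystyle \sqrt{nk_n}\,(\widehat\rho_n-\rho_n)\Rightarrow\mathcal N(0,2c)$.

The ratio $n/k_n$ may diverge arbitrarily slowly. For example, the theorem covers $k_n=n/\log n$ with $r_n=\log n$. This design appears in the simulations of SW but does not satisfy their Assumption A3.

## 4 Averaging in the mildly explosive regime

Under B2 the estimator is governed by the earliest and the latest shocks, through

$$
W_n=\frac1{\sqrt k}\sum\rho^{-t}e_t,\qquad
V_n=\frac1{\sqrt k}\sum\rho^{t-n-1}e_t. \tag{5}
$$

Their joint Gaussian limit is the case of Lemma 3.3 with deterministic weights. Apart from the initial value, $S_n$ differs from $k\rho^nW_nV_n$ by a quadratic form in the shocks. That form has constant sign, so its expectation controls its size. This yields Theorem 4.4 of SW.

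**Theorem 4.1.** *In model (1) under B2, B3 and B4,*

$$
\left(\frac{\rho_n^{-n}}{\ell_nk_n}\sum_{t=1}^n y_{t-1}u_t,\ \
\frac{\rho_n^{-2n}}{\ell_nk_n^2}\sum_{t=1}^n y_{t-1}^2\right)
\Rightarrow\Big(WV,\ \frac{W^2}{2c}\Big),
$$

*where $W$ and $V$ are independent $\mathcal N(0,1/(2c))$ variables. Moreover,*

$$
\frac{k_n\rho_n^n}{2c}\,(\widehat\rho_n-\rho_n)\Rightarrow\mathcal C,
$$

*where $\mathcal C$ is standard Cauchy.*

## 5 Comparison with the original proof

The central step in SW is their Lemma 3.4, a law of large numbers for $\sum y_{t-1}^2\sigma_{t-1}^{2\phi_n}$. They find its mean by expanding $y_{t-1}^2$ and separating short from long lags at a growing cutoff. They control its variance through a decay bound on the covariance of two summands, which involves four shocks and their volatilities. The explosive regime needs a second mean and variance calculation with the same cutoff.

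The present proof has no such cutoff, and it uses no covariance of volatility-weighted squares. The table shows what takes the place of each step.

| Step in SW | Replacement here |
|---|---|
| Cross moments of volatility and asymptotics of $m_n$ (Lemmas 3.1, 3.2) | One convexity bound, valid at every lag (Lemma 3.1) |
| Weighted law of large numbers (Lemma 3.4) | Summation by parts (Lemma 3.2) |
| Conditional variance of the explosive sums (Lemma 4.3) | The same Lemma 3.2 |
| Two separate Lindeberg verifications | One use of Hölder's inequality (Lemma 3.3) |
| Stationary remainders (Lemma 3.3) | $\mathbb Ex_t^2=O(k)$ and Lemma 3.2 |
| Explosive rate bound and double sums (Lemmas 4.1, 4.2) | The binomial theorem and the mean of a nonnegative quadratic form |

## 6 Conclusion

The Gaussian and Cauchy limits of the double local-to-unity model follow from one averaging estimate. The lognormal specification enters the proof only through Lemma 3.1, which gives moment bounds and a variance bound for deterministic weighted sums. The rest uses only the martingale structure of the errors, the autoregressive recursion and the slow movement of the weights.

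## A Appendix

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it).

> For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be square-integrable martingale differences for a filtration $(\mathcal F_{nt})_t$. If $\sum\mathbb E[\xi_{nt}^2\mid\mathcal F_{n,t-1}]\xrightarrow{p}s^2$ for a constant $s^2>0$, and $\sum\mathbb E|\xi_{nt}|^3\to0$, then $\sum\xi_{nt}\Rightarrow\mathcal N(0,s^2)$.

The third-moment condition implies the conditional Lindeberg condition. The filtrations need not be nested in $n$, because $s^2$ is constant.

### A.1 Proof of Theorem 3.4

**Proof of Lemma 3.1.** The variables $z_t=\log\sigma_t^2=\sum_{j=1}^t\phi^{t-j}\eta_j$ are jointly Gaussian and centered, with

$$
\operatorname{Cov}(z_s,z_t)=2\phi^{t-s}(1-\phi^{2s})\log\ell\qquad(s\le t).
$$

Hence $\mathbb Ev_t^p=\ell^{\,p^2(1-\phi^{2t})-p}\le\ell^{\,p(p-1)}$, which is (a).

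For (b), fix $s\le t$, and put $\theta=|\phi|^{t-s}\in[0,1]$ and $\mu_t=\mathbb Ev_t=\ell^{-\phi^{2t}}\in(0,1]$. Then

$$
\mathbb E[(v_s-1)(v_t-1)]=\mu_s\mu_t\big(e^{\operatorname{Cov}(z_s,z_t)}-1\big)+(1-\mu_s)(1-\mu_t).
$$

The first term has absolute value at most $\ell^{2\theta}-1$, which is at most $\theta\ell^2$ by convexity in $\theta$. The second is nonnegative and at most $1-\mu_t\le\phi^{2t}\log\ell\le\theta\ell^2$. Using $2|a_sa_t|\le a_s^2+a_t^2$, we get

$$
\Big\|\sum a_t(v_t-1)\Big\|_2^2
\le2\ell^2\sum_{s,t}|a_sa_t|\,|\phi|^{|t-s|}
\le\frac{4\ell^2}{1-|\phi|}\sum a_t^2 .
$$

Finally, $1/(1-|\phi|)\le2/(1-\phi^2)=4\alpha^{-2}\log\ell\preceq1$. ∎

**Proof of Lemma 3.2.** Let $\lambda=k^{-1/2}$, $G_0=0$ and $G_t=\sum_{j=1}^t(1-\lambda)^{t-j}(v_j-1)$. Lemma 3.1(b) gives $\|G_t\|_2\preceq\lambda^{-1/2}$. Since $v_t-1=G_t-(1-\lambda)G_{t-1}$ and $Y_{n+1}=0$, summation by parts gives

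$$
\sum(v_t-1)Y_t=\sum G_t\big\{\lambda Y_t+(1-\lambda)(Y_t-Y_{t+1})\big\}.
$$

By the Cauchy–Schwarz inequality and (4), the $L^1$ norm of the right side is $\preceq\lambda^{-1/2}\cdot\lambda=k^{-1/4}$. This tends to zero by (2). ∎

**Proof of Lemma 3.3.** Put $Y_t=h_t^2$. The $h_te_t$ are square-integrable martingale differences. Their conditional variances add up to $\sum v_tY_t$, which tends to $s^2$ in probability by Lemma 3.2.

Telescoping from $Y_{n+1}=0$ in (4) gives $\max_t\|Y_t\|_2\preceq k^{-1/2}$. By Hölder's inequality and Lemma 3.1(a),

$$
\sum\mathbb E|h_te_t|^3
\le\mathbb E|\varepsilon_1|^3\sum\big(\|v_t\|_6\|Y_t\|_2\big)^{3/2}
\preceq\max_t\|Y_t\|_2^{1/2}\sum\|Y_t\|_2
\preceq k^{-1/4}.
$$

By (2), the martingale central limit theorem applies. ∎

**Proof of Theorem 3.4.** Replacing $y_0$ by $y_0\mathbf 1\{y_0^2\le k\}$ changes the sample only on an event whose probability tends to zero. We may therefore assume $x_0^2\le k$. Let $h_t=x_{t-1}/\sqrt{nk}$, and note that $k(1-\rho^2)\to2c$.

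*Step 1: $(h_t^2)$ is slow.* Put $A=\rho\|x_{t-1}\|_4$ and $B=\|e_t\|_4$. Lemma 3.1(a) gives $B^4=\mathbb Ev_t^2\,\mathbb E\varepsilon_1^4\preceq1$. Since $\mathbb E[x_{t-1}^3e_t]=0$, Hölder's inequality and $2AB\le A^2+B^2$ give

$$
\mathbb Ex_t^4\le A^4+6A^2B^2+4AB^3+B^4\le(A^2+4B^2)^2 .
$$

(This is an elementary case of an inequality of Rio (2009), with a larger constant.) Thus $\|x_t\|_4^2\le\rho^2\|x_{t-1}\|_4^2+4\|e_t\|_4^2$, and iteration yields $\|x_t\|_4^2\preceq k$.

It follows that $x_t-x_{t-1}=e_t-(c/k)x_{t-1}$ has $L^4$ norm $\preceq1$, and so

$$
\|x_t^2-x_{t-1}^2\|_2\le\|x_t-x_{t-1}\|_4\,\|x_t+x_{t-1}\|_4\preceq\sqrt k .
$$

Dividing by $nk$, we have $\|h_t^2\|_2\preceq n^{-1}$ for $t\le n$, and $\|h_t^2-h_{t+1}^2\|_2\preceq n^{-1}k^{-1/2}$ for $t<n$. The last term of the second sum in (4) is $\|h_n^2\|_2\preceq n^{-1}\le k^{-1/2}$. Hence (4) holds.

*Step 2: $\sum h_t^2\xrightarrow{p}1/(2c)$.* From $\mathbb Ex_t^2\le\rho^2\mathbb Ex_{t-1}^2+1$ we get $\mathbb Ex_t^2=O(k)$, uniformly in $t$. By orthogonality and Lemma 3.2,

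$$
\frac{\mathbb ES_n^2}{nk}=\mathbb E\sum v_th_t^2=\mathbb E\sum h_t^2+o(1)=O(1).
$$

Since $k=o(n)$, each of $x_0^2$, $x_n^2$ and $S_n$ is $o_p(n)$. Next,

$$
\frac{U_n}{n}-1=\frac1n\sum(v_t-1)+\frac1n\sum v_t(\varepsilon_t^2-1).
$$

The first term has $L^2$ norm $\preceq n^{-1/2}$ by Lemma 3.1(b). So does the second, because the $v_t(\varepsilon_t^2-1)$ are martingale differences with $L^2$ norm $\preceq1$. By (2), $U_n/n\to1$ in $L^2$. Dividing (3) by $n$ now gives

$$
\sum h_t^2=\frac{D_n}{nk}\xrightarrow{p}\frac1{2c}.
$$

*Step 3: conclusion.* Lemma 3.3 gives $S_n/\sqrt{nk}\Rightarrow\mathcal N(0,1/(2c))$. Also, $m_n/\ell=\mathbb EU_n/n\to1$. Since $\sum y_{t-1}^2=\ell D_n$ and $\sum y_{t-1}u_t=\ell S_n$, parts (a) and (b) follow. Taking their ratio gives (c). ∎

### A.2 Proof of Theorem 4.1

Here $k(\rho^2-1)\to2c$. The binomial theorem gives $\rho^n\ge\binom n2c^2/k^2$, so

$$
\rho^{-n}\to0\qquad\text{and}\qquad\frac{n}{k\rho^n}\to0. \tag{A.1}
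$$

*Step 1: the limit of $(W_n,V_n)$.* Fix $(a,b)\ne(0,0)$ and let $h_t=(a\rho^{-t}+b\rho^{t-n-1})/\sqrt k$. Then $aW_n+bV_n=\sum h_te_t$, and

$$
kh_t^2=a^2\rho^{-2t}+b^2\rho^{2(t-n-1)}+2ab\rho^{-n-1}.
$$

The three terms are uniformly bounded and monotone in $t$. Hence $(h_1^2,\dots,h_n^2,0)$ has total variation $O(1/k)$. By (A.1),

$$
\sum h_t^2=(a^2+b^2)\frac{1-\rho^{-2n}}{k(\rho^2-1)}+\frac{2ab\,n}{k\rho^{n+1}}\longrightarrow\frac{a^2+b^2}{2c}.
$$

In particular $(h_t^2)$ is slow. Lemma 3.3 and the Cramér–Wold device give $(W_n,V_n)\Rightarrow(W,V)$. We also have

$$
\frac{x_n}{\sqrt k\,\rho^n}=W_n+\frac{x_0}{\sqrt k}=W_n+o_p(1). \tag{A.2}
$$

*Step 2: the numerator.* Solving the recursion backward from time $n$ gives $x_{t-1}=\rho^{t-n-1}x_n-\sum_{j=t}^n\rho^{t-1-j}e_j$. Multiplying by $e_t$ and summing,

$$
S_n=\sqrt k\,x_nV_n-\rho^{-1}R_n,\qquad R_n=\sum_{1\le t\le j\le n}\rho^{t-j}e_te_j .
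$$

The matrix $(\rho^{-|t-j|})$ is positive semidefinite, being the correlation matrix of a stationary autoregression with root $1/\rho$. Therefore

$$
2R_n=U_n+\sum_{t,j=1}^n\rho^{-|t-j|}e_te_j\ge0 .
$$

The $e_t$ are orthogonal, so $\mathbb E|R_n|=\mathbb ER_n=\mathbb EU_n\le n$. By (A.1) and (A.2),

$$
\frac{S_n}{k\rho^n}=W_nV_n+o_p(1). \tag{A.3}
$$

*Step 3: the denominator.* We have $x_0^2=o_p(k)$, $S_n=O_p(k\rho^n)$ and $U_n=O_p(n)$. All three are $o_p(k\rho^{2n})$ by (A.1). Dividing (3) by $-k\rho^{2n}$ and using (A.2) gives

$$
k(\rho^2-1)\,\frac{D_n}{k^2\rho^{2n}}=W_n^2+o_p(1). \tag{A.4}
$$

Equations (A.3) and (A.4), together with Step 1, give the joint limit in the theorem. Since $W\ne0$ almost surely, the continuous mapping theorem yields

$$
\frac{k\rho^n}{2c}\,(\widehat\rho_n-\rho_n)=\frac{S_n/(k\rho^n)}{2c\,D_n/(k^2\rho^{2n})}\Rightarrow\frac VW .
$$

The ratio of two independent centered normal variables with equal variance is standard Cauchy. ∎
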